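# Quantum Best Arm Identification without Inverses: Query Complexity $K^{2/3}$, $K/\ln K$, or $K$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantum bandit oracles are specified by the reward state they prepare on a blank register, but the known speedups for best arm identification also run the oracle backwards. We ask what the oracle is worth when it is used only as specified. Arms may be queried in superposition, each query returns a new reward register, and no query can be undone. For Bernoulli rewards, we prove an instance-wise lower bound of $\Omega\big((\sum_k\Delta_k^{-3})^{2/3}\big)$, where $\Delta_k$ is the gap of arm $k$. At constant confidence, our algorithm matches it up to a factor $\ln\ln(4/\Delta_2)$, without knowing the gaps. The speedup depends on the number of values a reward can take. For $K$ arms and a fixed gap, the query complexity is $\Theta(K^{2/3})$ for two values, $\Theta(K/\ln K)$ for three, and $\Theta(K)$ for four or more. These rates follow from one formula for arbitrary reward families, and they mirror Pólya's theorem on the recurrence of random walks.

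## 1 Introduction

In best arm identification (BAI), a learner queries $K$ arms with unknown reward distributions and must find the arm with the largest mean. D. Wang et al. (2021) obtained a quadratic quantum speedup for Bernoulli arms with means $\mu_k$, using the oracle

$$\textbf{(Strong oracle)}\qquad |k\rangle|0\rangle\mapsto|k\rangle\big(\sqrt{1-\mu_k}\,|0\rangle+\sqrt{\mu_k}\,|1\rangle\big).\tag{1}$$

X. Wang et al. studied the *weak oracle*, in which $k$ must be classical. They describe a query as handing the learner a reward state, and their motivating arms are network paths and remote quantum solvers.

The algorithms in both papers need more than Eq. (1), because they call the inverse of the oracle. A network path or a remote provider need not offer an inverse. We therefore study the access that Eq. (1) itself grants:

$$\textbf{(Forward oracle)}\qquad \mathcal O:|k\rangle\mapsto|k\rangle\sum_{j=1}^m\sqrt{p_k(j)}\,|j\rangle.\tag{2}$$

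Here $p_k$ is the distribution of arm $k$ on $m$ reward values, and each query creates a new reward register.

One might expect no speedup. The reward registers become entangled with the arm index, and their states are unknown, so there is no evident way to erase them. Moreover, amplitude amplification requires inverses in general (Tang and Wright 2025). We show that this expectation is correct exactly when $m\ge4$.

### 1.1 Contributions

Let arm 1 be the best arm, let $\Delta_k=\mu_1-\mu_k$, and write $H_q=\sum_{k\ge2}\Delta_k^{-q}$.

In Section 3, we bound the query weight that an arm must receive in terms of the *energy* of its set of alternatives (Lemma 1). This gives instance-wise lower bounds of $\Omega(H_3^{2/3})$ for $m=2$ and $\Omega(H_2)$ for $m\ge4$ (Theorem 1).

In Section 4, we construct a screening test whose amortized cost on a poor arm is much less than one query. It yields a near-optimal algorithm for Bernoulli arms (Theorem 2). It also gives the complexity, up to constants, when the best arm lies in an arbitrary prescribed family (Theorem 3). The three rates in the title follow (Corollary 1).

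Table 1 summarizes the results. For Bernoulli arms,

$$\underbrace{H_2^{1/2}}_{\text{strong oracle and inverse}}\ \le\ \underbrace{H_3^{2/3}}_{\text{forward oracle}}\ \le\ \underbrace{H_2}_{\text{classical}}.$$

With equal gaps, these have orders $\sqrt K/\Delta$, $K^{2/3}/\Delta^2$ and $K/\Delta^2$.

**Table 1:** Query complexity at constant confidence. Instance-wise entries assume probabilities bounded away from zero and ignore a factor $\ln\ln(4/\Delta_2)$.

| Access | Instance-wise | Fixed gap |
|---|---|---|
| Classical (Mannor and Tsitsiklis 2004; Karnin, Koren, and Somekh 2013) | $\Theta(H_2)$ | $\Theta(K)$ |
| Strong oracle and inverse (D. Wang et al. 2021) | $\tilde\Theta(\sqrt{H_2})$ | $\tilde\Theta(\sqrt K)$ |
| Forward, $m=2$ (this paper) | $\Theta(H_3^{2/3})$ | $\Theta(K^{2/3})$ |
| Forward, $m=3$ (this paper) | lower bound (5) | $\Theta(K/\ln K)$ |
| Forward, $m\ge4$ (this paper) | $\Theta(H_2)$ | $\Theta(K)$ |

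### 1.2 Related Works

The closest bandit result is due to Buchholz, Kübler, and Schölkopf (2023). They allow superposed arms but resample hidden reward randomness at every query, and they prove that no speedup remains. The oracle in Eq. (2) hides nothing from the learner, so their lower bound does not apply to it. We know of no earlier algorithm for Eq. (2) that beats classical sampling, and no earlier lower bound growing faster than $\sqrt K$.

Tang and Wright (2025) rule out generic inverse-free speedups in large dimension, using oracles with unknown complex phases. E. Wang, Carolan, and Childs (2026) extend this to distinguishing known states. In the other direction, Holman, Ramachandran, and Yirka (2025) obtain a quadratic speedup for inverting a permutation with forward queries. Our amplitudes are nonnegative, and what decides the speedup is the dimension of the reward family.

We borrow several tools. Lemma 1 is an adversary argument (Ambainis 2000). Lemma 2 specializes the catalyst construction of Belovs and Yolcu (2023). Tests that rarely touch their object go back to Elitzur and Vaidman (1993). Ours is built from a standard identity for the Drury–Arveson kernel (see Agler and McCarthy 2002). Algorithm 1 uses a rising threshold, as in Dürr and Høyer (1996), and verifies its candidate, as in Karnin (2016).

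## 2 Model

**Arms.** Rewards take known values $0=a_1<\dots<a_m=1$. Let $\mathbb S_+$ be the set of unit vectors in $\mathbb R^m$ with nonnegative entries. Arm $k\in\mathcal K=\{1,\dots,K\}$, where $K\ge2$, is described by $x_k=(\sqrt{p_k(j)})_j\in\mathbb S_+$. In the analysis, we order the means as $\mu_1>\mu_2\ge\dots\ge\mu_K$.

**Query model.** A query applies the isometry $|k\rangle\mapsto|k\rangle|x_k\rangle$. Queries may be controlled, which we express by an idle index $0$ with a known vector $x_0$. The learner keeps all reward registers and may apply any instance-independent quantum operation between queries. Only the number $Q$ of queries is counted.

**Best arm identification.** An algorithm is *$\delta$-correct* if, on every instance with a unique best arm, it stops and outputs that arm with probability at least $1-\delta$. We assume $\delta\le0.1$.

**Unitary variant.** One may instead give the learner forward access to $\bigoplus_kU_k$, where $U_0=I$ and $U_k$ maps the blank state to $x_k$. The learner may then feed in any reward state, but must succeed for every such choice of the $U_k$. All our algorithms work in this variant, and so do the lower bounds of Theorem 3 and Corollary 1. It matters that the $U_k$ are otherwise arbitrary: a promised plane rotation is inverted by conjugating it with a reflection.

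**Energy.** For an integer $T\ge1$, let $r_T=T/(T+1)$. For a probability measure $\nu$ on $\mathbb S_+$, define

$$\mathcal E_T(\nu)=\iint\frac{d\nu(y)\,d\nu(z)}{1-r_T\,y\cdot z}\ \ge 1.$$

For a nonempty compact set $\mathcal Y$, let $\mathcal E_T(\mathcal Y)$ be the minimum over $\nu$ supported on $\mathcal Y$. Since $y\cdot z=1-|y-z|^2/2$,

$$\tfrac14\big(T^{-1}+|y-z|^2\big)\le1-r_T\,y\cdot z\le T^{-1}+|y-z|^2.\tag{3}$$

We write $g_2(s)=\sqrt s$, $g_3(s)=\ln(2+s)$, and $g_m(s)=1$ for $m\ge4$. The positive constants $c,C$ may change from line to line.

## 3 Lower Bound

We first bound the cost of ruling out a family of alternatives for one arm, and then sum over the arms.

### 3.1 Preliminary Lower Bound

Consider an algorithm making $T$ queries, with all measurements deferred. Fix every arm except arm $k$. Let $\psi_i^y$ be the state before query $i+1$ when $x_k=y$, with $\psi_T^y$ the final state. Let $\Pi$ project onto query index $k$. The *weight* of arm $k$ at $x_k=x$ is $w_k=\sum_{i<T}\|\Pi\psi_i^x\|^2$. On any instance, $\sum_kw_k\le T$.

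**Lemma 1** (Weight needed to exclude a family)**.** *Suppose an output event has probability at least $0.8$ when $x_k=x$. Suppose that, for every $y$ in the support of $\nu$, it has probability at most $0.1$ when $x_k=y$, and $1-x\cdot y\le\rho$. Then*

$$w_k\ge\frac1{60\rho^2\,\mathcal E_T(\nu)}.$$

*Proof.* Define the kernels $G_i(y,z)=\langle\psi_i^y,\psi_i^z\rangle$ and $V_i(y,z)=\langle\Pi\psi_i^y,\Pi\psi_i^z\rangle$. Both are positive semidefinite, and so is $G_i-V_i$. They satisfy

$$G_0=1,\qquad G_{i+1}=G_i-(1-y\cdot z)V_i.\tag{4}$$

**Step 1. Bound the overlap among the alternatives.** Put $r=r_T$ and $V=\sum_{i<T}r^iV_i$. By Eq. (4),

$$1-r^TG_T=\sum_{i<T}r^i(G_i-rG_{i+1})=(1-r)\sum_{i<T}r^i(G_i-V_i)+(1-r\,y\cdot z)V.$$

Hence $1-(1-r\,y\cdot z)V$ is positive semidefinite. So is $(1-r\,y\cdot z)^{-1}=\sum_nr^n(y\cdot z)^n$. By the Schur product theorem, so is their pointwise product $(1-r\,y\cdot z)^{-1}-V$. Integrating this kernel and using $r^i\ge1/e$ gives

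$$\sum_{i<T}\Big\|\int\Pi\psi_i^y\,d\nu(y)\Big\|^2\le e\iint V\,d\nu\,d\nu\le e\,\mathcal E_T(\nu).$$

**Step 2. Compare the alternatives with $x$.** For $y$ in the support of $\nu$, the assumption on the output event gives $|G_T(x,y)|\le\sqrt{0.1}+\sqrt{0.2}<0.77$. Eq. (4) then gives $\operatorname{Re}\sum_{i<T}V_i(x,y)\ge0.23/\rho$. Integrating over $y$ and applying Cauchy–Schwarz,

$$0.23/\rho\le\sqrt{w_k}\,\sqrt{e\,\mathcal E_T(\nu)}.$$

Squaring proves the lemma. □

### 3.2 Lower Bound for Best Arm Identification

**Theorem 1** (Instance-wise lower bound)**.** *Suppose $p_k(j)\ge\alpha>0$ for all $k,j$. For any $\delta$-correct algorithm with finite $\mathbb E[Q]$ on this instance, $T=\lceil10\,\mathbb E[Q]\rceil$ satisfies*

$$T\ge c\sum_{k\ge2}\frac1{\Delta_k^2\,g_m(T\Delta_k^2)},\tag{5}$$

*where $c$ depends only on $\alpha$ and $m$. In particular, $\mathbb E[Q]=\Omega(H_3^{2/3})$ for $m=2$, and $\mathbb E[Q]=\Omega(H_2)$ for $m\ge4$.*

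*Proof.* The probability of outputting arm 1 without a query does not depend on the instance, so it is at most $\delta$. Thus $\mathbb E[Q]\ge0.8$ and $T\le12\,\mathbb E[Q]$.

Truncate the algorithm after $T$ queries, padding with idle queries if necessary. By Markov's inequality, it outputs arm 1 with probability at least $0.8$. On an instance with a different best arm, it does so with probability at most $0.1$.

Fix $k\ge2$ and put $s=\min\{1,4\Delta_k/\alpha\}$, so that $s\ge\Delta_k$. Let $e_m$ be the point mass at reward 1. For $q$ uniform on the probability simplex, define

$$p_q=(1-s)p_k+s\big((1-\tfrac\alpha2)e_m+\tfrac\alpha2q\big),\qquad y_q=\sqrt{p_q},$$

and let $\nu$ be the law of $y_q$. Every original mean is at most $1-\alpha$. If $s=1$, the mean of $p_q$ is at least $1-\alpha/2$. Otherwise it is at least $\mu_k+s\alpha/2=\mu_k+2\Delta_k$. In both cases, replacing $p_k$ by $p_q$ makes $k$ the unique best arm.

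Next,

$$1-x_k\cdot y_q\le\frac{|p_q-p_k|^2}{2\alpha}\le\frac{s^2}\alpha,\qquad |y_q-y_{q'}|\ge\frac{|p_q-p_{q'}|}2=\frac{s\alpha}4|q-q'|.$$

The simplex has dimension $m-1$, so Eq. (3) yields

$$\mathcal E_T(\nu)\le C\int_0^{\sqrt2}\frac{u^{m-2}\,du}{T^{-1}+\Delta_k^2u^2}\le\frac C{\Delta_k^2}\,g_m(T\Delta_k^2).\tag{6}$$

Apply Lemma 1 with $\rho=s^2/\alpha\le C\Delta_k^2$ and sum over $k$ to obtain Eq. (5). For $m=2$ it reads $T^{3/2}\ge cH_3$, and for $m\ge4$ it reads $T\ge cH_2$. □

*Remark* 1 (Comparison to the classical oracle). Classical sampling uses $O\big(H_2(\ln(1/\delta)+\ln\ln(4/\Delta_2))\big)$ queries (Karnin, Koren, and Somekh 2013). For $m\ge4$ and constant confidence, it is therefore near-optimal on every instance covered by Theorem 1.

## 4 Algorithm

We design classical procedures that call *priced tests*, and then compile them into quantum algorithms.

A priced test has finitely many outcomes $o$. It consists of finite-dimensional vectors $\tau_x^o$ and $v_x$, for $x\in\mathbb S_+$, such that

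$$1-\sum_o\langle\tau_x^o,\tau_y^o\rangle=(1-x\cdot y)\langle v_x,v_y\rangle\quad\text{for all }x,y.\tag{7}$$

On an arm with vector $x$, it returns $o$ with probability $\|\tau_x^o\|^2$ and has *price* $\|v_x\|^2$. The procedure does not observe the price. A classical sample is the test $\tau_x^j=x(j)$, $v_x=1$, which has price one.

**Lemma 2** (Adapted from Belovs and Yolcu (2023))**.** *Consider a randomized procedure that adaptively applies a bounded number of priced tests to the arms. For every $N$, there is an algorithm making $N$ forward queries with the following property. On every instance, its output is within total variation distance $2\sqrt{B/N}$ of the procedure's output, where $B$ is the expected total price on that instance.*

*Proof.* First fix the random seed, so that the procedure is a finite decision tree. For an instance $X=(x_k)_k$ and a node $h$, let $\tau_X^h$ be the tensor product of the outcome vectors on the path to $h$. If the internal node $h$ tests arm $k_h$ with price vector $v^h$, set

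$$\tau_X=\bigoplus_{h\text{ leaf}}\tau_X^h\in\mathcal T,\qquad v_X=\bigoplus_{h\text{ internal}}|k_h\rangle\otimes\tau_X^h\otimes v^h_{x_{k_h}}\in\mathcal V.$$

Then $\|v_X\|^2$ is the expected price. Multiply Eq. (7) at each internal node $h$ by $\langle\tau_X^h,\tau_{X'}^h\rangle$ and sum. The sum telescopes to

$$1-\langle\tau_X,\tau_{X'}\rangle=\langle v_X,v_{X'}\rangle-\langle\mathcal O_Xv_X,\mathcal O_{X'}v_{X'}\rangle.$$

So a single isometry $U$ maps $1\oplus\mathcal O_Xv_X$ to $\tau_X\oplus v_X$ for all $X$. Extend $U$ by sending the orthogonal complement of these vectors into an extra summand of $\mathcal T$, labelled failure.

The algorithm starts in $\mathbb C^N\oplus\mathcal V$. Step $i$ queries the summand $\mathcal V$, with the idle index on the other summands. It then applies $U$ to the $i$th scalar coordinate together with the queried summand. The $N$ steps form an isometry that maps

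$$N^{-1/2}(1,\dots,1,v_X)\ \mapsto\ N^{-1/2}(\tau_X,\dots,\tau_X,v_X).$$

We start instead from the known unit vector $N^{-1/2}(1,\dots,1,0)$. The final state is then within $2\|v_X\|/\sqrt N$ of $N^{-1/2}(\tau_X,\dots,\tau_X,0)$. Measuring the leaf label proves the claim for a fixed seed. Jensen's inequality gives it for a random seed. □

The next lemma supplies a test that can cost far less than a sample.

**Lemma 3** (Screening test)**.** *Let $r\in(0,1)$, and let $\nu$ be a finitely supported nonnegative measure on $\mathbb S_+$. Put $f_x(u)=(1-r\,u\cdot x)^{-1}$ and $A(x)=\int f_x\,d\nu$. There is a priced test with outcomes "flag" and "clear" such that*

$$1-\big(1+A(x)/2\big)^{-2}\le\mathbb P(\text{flag})\le2A(x),\qquad \text{price}\le\min\Big\{\int f_x^2\,d\nu,\ \frac1{1-r}\Big\}.$$

*Proof.* Let $Y_x=\int(f_x-\frac12)\,d\nu$. Since $f_x\ge1$, we have $A(x)/2\le Y_x\le A(x)$. Put $F_x=(1+Y_x)^{-1}$ and $M_u=(I-r^2uu^{\mathsf T})^{1/2}$. With functions of $u$ regarded as vectors in $L^2(\nu)$, define

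$$\tau_x^{\rm clear}=F_x,\qquad \tau_x^{\rm flag}=F_x\big(Y_x\oplus(u\mapsto f_x(u)M_ux)\big),\qquad v_x=F_xf_x.$$

For each $u$,

$$f_x+f_y-1=f_xf_y\big(1-r^2(u\cdot x)(u\cdot y)\big)=f_xf_y\big(1-x\cdot y+\langle M_ux,M_uy\rangle\big).$$

The left side integrates to $Y_x+Y_y$. Substituting into $1=F_xF_y(1+Y_xY_y+Y_x+Y_y)$ gives Eq. (7).

The flag probability is $1-F_x^2$, which satisfies the stated bounds. The price is $F_x^2\int f_x^2\,d\nu$. It is at most $\int f_x^2\,d\nu$, and also at most $2Y_xF_x^2/(1-r)\le1/(1-r)$. □

### 4.1 Algorithm for Bernoulli Arms

Write $x_k=(\cos\theta_k,\sin\theta_k)$ with $\theta_k\in[0,\pi/2]$. Then $\mu_k=\sin^2\theta_k$ and $\theta_1-\theta_k\ge\Delta_k$. All constants in this subsection are absolute.

Let $\mathrm{Est}(k,\sigma)$ draw $\lceil4/\sigma^2\rceil$ samples and return $\hat\theta=\arcsin\sqrt{\hat\mu}$, where $\hat\mu$ is their average. The relative entropy of two Bernoulli laws at angular distance $s$ is at least their order-$1/2$ Rényi divergence, $-2\ln\cos s\ge s^2$. Chernoff's bound therefore gives

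$$\mathbb P\big(\pm(\hat\theta-\theta_k)\ge s\big)\le e^{-4s^2/\sigma^2}.\tag{8}$$

**Lemma 4** (Threshold gate)**.** *For $t\in\mathbb R$ and $\sigma\in(0,1]$, there is a procedure $\mathrm{Gate}(k,t,\sigma)$ that passes with probability at least $2/3$ if $\theta_k\ge t$. With $D=1+(t-\theta_k)_+/\sigma$, its passing probability is always at most $CD^{-3}$, and its price is at most $C\sigma^{-2}D^{-3}$.*

*Proof.* In Lemma 3, take $r=2/(2+\sigma^2)$, so that

$$f_x(u)=\frac{2+\sigma^2}{\sigma^2+|u-x|^2}.$$

Let $\nu$ put mass $4\sigma^2$ at each angle $\phi\in\sigma\mathbb Z\cap[0,\pi/2]$ with $\phi\ge t-\sigma$. The gate runs this test three times and passes if all three runs flag.

If $\theta_k\ge t$, some atom lies within $\sigma$ of $\theta_k$. Then $A(x_k)\ge4$, and the gate passes with probability at least $(8/9)^3>2/3$.

In general, $f_{x_k}\le C\sigma^{-2}(1+|\phi-\theta_k|/\sigma)^{-2}$ at the atom $\phi$. Summing over the atoms gives $A(x_k)\le C/D$ and $\int f_{x_k}^2\,d\nu\le C\sigma^{-2}D^{-3}$. □

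This lemma explains the exponent. With $t=\theta_1$, gating every arm has total price $O(\sigma^{-2}+\sigma H_3)$, which is $O(H_3^{2/3})$ at $\sigma=H_3^{-1/3}$. Algorithm 1 finds a suitable threshold at no extra order of cost. It perturbs the arms by noise with the same cubic tail as the gate, so that the cost of a round is controlled by the probability of a new record.

**Algorithm 1:** $\mathrm{Scan}(S,\sigma)$, for nonempty $S\subseteq\mathcal K$ and $\sigma\le(8|S|)^{-1/4}$

1. Set $n\leftarrow8|S|$ and $t\leftarrow0$. Let $\ell$ be any arm of $S$.
2. For $i=1,\dots,n$:
   - Set $\sigma_i\leftarrow\sigma(n/i)^{1/4}$.
   - Draw $k_i$ uniformly from $S$. Independently draw $\xi_i\ge1$ with $\mathbb P(\xi_i>s)=s^{-3}$ for $s\ge1$.
   - If $\mathrm{Gate}(k_i,t-\sigma_i\xi_i,\sigma_i)$ passes, compute $Z\leftarrow\mathrm{Est}(k_i,\sigma_i)+2\sigma_i\xi_i$. If moreover $Z>t$, set $(\ell,t)\leftarrow(k_i,Z)$.
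3. Return $(\ell,t)$.

**Lemma 5** (Guarantees of Algorithm 1)**.** *On every instance:*

*(a) $\mathbb P(t<\max_{k\in S}\theta_k)\le e^{-4}$.*

*(b) $\mathbb P(\ell=k,\ t\ge\theta_k+s)\le C(\sigma/s)^3$ for all $k\in S$ and $s>0$.*

*(c) The expected price is at most $C\sigma^{-2}$.*

*Proof.* Let $t_i$ be the threshold before round $i$, and let $R_i=\theta_{k_i}+\sigma_i\xi_i$. Given the history and $(k_i,\xi_i)$, the event $t_{i+1}\ge R_i$ has probability at least $1/2$. This is clear if $t_i\ge R_i$. Otherwise the gate passes with probability at least $2/3$, and then $Z\ge R_i$ with probability at least $1-e^{-4}$, by Eq. (8) and $\xi_i\ge1$.

Thin these events with auxiliary coins. This gives bits $b_i$ that equal one with conditional probability exactly $1/2$, and such that $b_i=1$ implies $t_{i+1}\ge R_i$. The triples $(k_i,\xi_i,b_i)$ are then i.i.d., with independent coordinates.

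*(a)* It suffices that some round draws a maximizer of $\theta_k$ and has $b_i=1$. This fails with probability at most $(1-\frac1{2|S|})^n\le e^{-4}$.

*(b)* The event requires a round with $k_i=k$ and $Z\ge\theta_k+s$. By Eq. (8), its probability is at most

$$\frac1{|S|}\sum_{i\le n}\Big((4\sigma_i/s)^3+e^{-s^2/\sigma_i^2}\Big)\le\frac C{|S|s^3}\sum_{i\le n}\sigma_i^3.$$

The claim follows from $\sum_i\sigma_i^3\le4n\sigma^3$.

*(c)* Suppose $R_i>t_i$. Since $\sigma_j\ge\sigma_i$ for $j<i$,

$$\theta_{k_i}+\sigma_i\xi_i>\theta_{k_j}+\sigma_i\xi_j\quad\text{for all }j<i\text{ with }b_j=1.$$

Given the bits, the compared quantities are i.i.d. Hence

$$\mathbb P(R_i>t_i)\le\mathbb E\Big[\frac1{1+\mathrm{Bin}(i-1,1/2)}\Big]\le\frac2i.$$

Now condition on the history and $k_i$, and put $a=(t_i-\theta_{k_i})/\sigma_i$. By Lemma 4, the expected price of round $i$, including its estimate, is at most $C\sigma_i^{-2}\,\mathbb E[(1+(a-\xi_i)_+)^{-3}]$.

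This expectation is at most $16\,\mathbb P(\xi_i>a)$. For $a\le1$ the bound is trivial. For $a>1$ the expectation is at most $\mathbb P(\xi_i>a/2)+(a/2)^{-3}\le16a^{-3}$.

Finally, $\xi_i>a$ is the event $R_i>t_i$. The total expected price is therefore at most

$$C\sum_{i\le n}\frac{\sigma_i^{-2}}i=C\sigma^{-2}\sum_{i\le n}(in)^{-1/2}\le2C\sigma^{-2}.\qquad\square$$

A *trial at scale $\sigma$* has three steps:

1. Obtain a candidate $\ell$ from $\mathrm{Scan}(\mathcal K,\sigma)$.
2. Obtain a threshold $t$ from $\mathrm{Scan}(\mathcal K\setminus\{\ell\},\sigma)$.
3. Output $\ell$ if $\mathrm{Est}(\ell,\sigma)>t+\sigma$, and output failure otherwise.

Its expected price is $O(\sigma^{-2})$ on every instance. Lemma 2 compiles it into $O(\sigma^{-2})$ queries with total variation error at most $0.05$.

**Algorithm 2:** Forward best arm identification

1. For $j=1,2,\dots$, run $\lceil4\ln(8j^2/\delta)\rceil$ independent compiled trials at scale $2^{-j}K^{-1/3}$.
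2. As soon as one arm is output by more than half of the trials of a stage, return it.

**Theorem 2** (Query complexity of Algorithm 2)**.** *For Bernoulli arms, Algorithm 2 is $\delta$-correct. Both in expectation and with probability at least $1-\delta$,*

$$Q=O\Big(H_3^{2/3}\Big(\ln\frac1\delta+\ln\ln\frac4{\Delta_2}\Big)\Big).$$

*Proof.* Every scale used is at most $(8K)^{-1/3}$, so Lemma 5 applies.

**Correctness:** Suppose a trial has candidate $\ell\ne1$. Except with probability $e^{-4}$, its second scan returns $t\ge\theta_1$. Except with probability $e^{-4}$, its estimate is at most $\theta_1+\sigma$. So a compiled trial outputs a wrong arm with probability at most $2e^{-4}+0.05<0.1$. By Hoeffding's inequality, stage $j$ returns a wrong arm with probability at most $\delta/(8j^2)$. These probabilities sum to less than $\delta/4$.

**Query complexity:** By Lemma 5(a) and (b), the candidate is arm 1 except with probability $e^{-4}+C\sigma^3H_3$. Given this, Lemma 5(b) with $s=\Delta_k/2$ shows that the second scan returns $t<\theta_1-\Delta_2/2$, except with probability $C\sigma^3H_3$. If also $\sigma\le\Delta_2/4$, the final comparison succeeds except with probability $e^{-4}$.

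Hence there is an absolute constant $c_0\le1/64$ such that a compiled trial outputs arm 1 with probability at least $0.9$ whenever $\sigma^3H_3\le c_0$. Let $j^*$ be the first stage satisfying this inequality. Since $K-1\le H_3\le K\Delta_2^{-3}$,

$$4^{j^*}K^{2/3}=O(H_3^{2/3}),\qquad j^*=O(\ln(4/\Delta_2)).$$

Stage $j$ costs $O(4^jK^{2/3}\ln(j/\delta))$ queries, so the stages up to $j^*$ respect the claimed bound. Each stage $j\ge j^*$ fails to return arm 1 with probability at most $\delta/8$. This gives the high-probability statement. The probability of reaching stage $j^*+i$ is at most $8^{-i}$, which gives the bound in expectation. □

*Remark* 2 (Optimality). At constant confidence, Theorems 1 and 2 differ by a factor $O(\ln\ln(4/\Delta_2))$. No factor depending on $K$ is lost.

### 4.2 Algorithm for General Reward Families

Let $0<\Delta\le t\le1$, and let $\mathcal Y\subseteq\mathbb S_+$ be a nonempty compact set whose members have mean at least $t$. In the *planted problem*, one arm belongs to $\mathcal Y$, and the others are arbitrary arms of mean at most $t-\Delta$.

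**Theorem 3** (Energy determines query complexity)**.** *The least worst-case number of queries that solves the planted problem with probability at least $0.9$ is*

$$\Theta\Big(\min_{T\ge1}\Big\{T+\frac K{\mathcal E_T(\mathcal Y)}\Big\}\Big),$$

*with constants depending only on $\Delta$. The same holds in the unitary variant.*

*Proof.* **Upper bound:** Fix $T$, and put $r=r_T$ and $\mathcal E=\mathcal E_T(\mathcal Y)$. The energy kernel is continuous, so a minimizer $\nu^*$ exists. Differentiating the energy of $(1-\epsilon)\nu^*+\epsilon\delta_y$ at $\epsilon=0$ gives the usual equilibrium inequality

$$\int f_y\,d\nu^*\ge\mathcal E\quad\text{for all }y\in\mathcal Y.$$

By uniform continuity, some finitely supported probability measure $\nu'$ on $\mathcal Y$ satisfies this with $\mathcal E/2$ on the right. Screen every arm using Lemma 3 with $\nu=40\nu'/\mathcal E$.

The planted arm has $A\ge20$. It is flagged with probability above $0.99$, at price at most $T+1$.

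For any other arm $x$ and any $u\in\mathcal Y$, the means differ by at least $\Delta$. Hence

$$\Delta\le\tfrac12\sum_j|u(j)^2-x(j)^2|\le|u-x|,$$

so $f_x(u)\le2/\Delta^2$. The price and the flag probability of such an arm are both $O(1/\mathcal E)$.

Median elimination finds an $\epsilon$-optimal arm among $n$ arms, with probability at least $0.99$, from $O(n/\epsilon^2)$ samples (Even-Dar, Mannor, and Mansour 2006). Run it on the flagged arms with $\epsilon=\Delta/2$. The whole procedure succeeds with probability at least $0.98$, at expected price $O(T+K/\mathcal E)$. Lemma 2 completes the upper bound.

**Lower bound:** Take a $T$-query algorithm, where necessarily $T\ge1$. It suffices to show that $T\ge K/(120\,\mathcal E_T(\mathcal Y))$, which is trivial for $K<20$.

For $K\ge20$, run the algorithm on the *null instance*, in which every reward is zero. Fewer than ten arms are output with probability above $0.1$, and at least $K/2$ arms have weight at most $2T/K$. So some arm $k$ has output probability at most $0.1$ and $w_k\le2T/K$.

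The event that the output differs from $k$ has probability at least $0.9$ on the null instance. It has probability at most $0.1$ when $x_k$ is replaced by any member of $\mathcal Y$. Lemma 1 with $\rho=1$ gives

$$w_k\ge\frac1{60\,\mathcal E_T(\mathcal Y)},\tag{9}$$

as required. Appendix A.1 proves Eq. (9) in the unitary variant. □

**Corollary 1** (Two, three, and more reward values)**.** *Fix $m$ and $\Delta\in(0,1/2]$. Under the promise $\Delta_2\ge\Delta$, the worst-case query complexity of BAI with success probability $0.9$ is*

$$\Theta(K^{2/3})\ \text{ if }m=2,\qquad\Theta(K/\ln K)\ \text{ if }m=3,\qquad\Theta(K)\ \text{ if }m\ge4.$$

*This holds both for the forward oracle and in the unitary variant.*

The proof is in Appendix A.2.

*Remark* 3 (Comparison to random walks). The energy expands as $\mathcal E_T(\nu)=\sum_nr_T^n\iint(y\cdot z)^n\,d\nu\,d\nu$. For a smooth $d$-dimensional family, the $n$th integral has order $n^{-d/2}$, like the return probability of a lazy random walk on $\mathbb Z^d$. By Theorem 3, sublinear complexity is possible exactly when the undiscounted series diverges. This happens for $d=m-1\le2$, the recurrent dimensions in Pólya's theorem.

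*Remark* 4 (Comparison to Grover search). If $\mathcal Y$ is a single point, then $\mathcal E_T(\mathcal Y)=T+1$, and Theorem 3 gives $\Theta(\sqrt K)$ even though the other arms are unknown. The loss from $\sqrt K$ to $K^{2/3}$ thus comes entirely from not knowing the best mean exactly.

## 5 Future Directions

We have not matched the instance-wise bound (5) for $m=3$, or determined the optimal dependence on $\delta$. In the unitary variant our bounds are tight for fixed gaps, but feeding in nonblank reward states may help when the gaps shrink with $K$. Finally, we count only queries. An efficient circuit for the isometry in Lemma 2 would be needed to turn the Bernoulli speedup into a running-time speedup.

## References

Agler, J.; and McCarthy, J. E. 2002. *Pick Interpolation and Hilbert Function Spaces*. AMS.

Ambainis, A. 2000. Quantum lower bounds by quantum arguments. In *STOC*.

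Belovs, A.; and Yolcu, D. 2023. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.

Buchholz, S.; Kübler, J. M.; and Schölkopf, B. 2023. Multi-armed bandits and quantum channel oracles. arXiv:2301.08544.

Dürr, C.; and Høyer, P. 1996. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.

Elitzur, A. C.; and Vaidman, L. 1993. Quantum mechanical interaction-free measurements. *Foundations of Physics*, 23.

Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7.

Holman, B.; Ramachandran, R.; and Yirka, J. 2025. Quantum search with in-place queries. arXiv:2504.03620.

Karnin, Z. 2016. Verification based solution for structured MAB problems. In *NeurIPS*.

Karnin, Z.; Koren, T.; and Somekh, O. 2013. Almost optimal exploration in multi-armed bandits. In *ICML*.

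Mannor, S.; and Tsitsiklis, J. N. 2004. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5.

Tang, E.; and Wright, J. 2025. Amplitude amplification and estimation require inverses. arXiv:2507.23787.

Wang, D.; You, X.; Li, T.; and Childs, A. M. 2021. Quantum exploration algorithms for multi-armed bandits. In *AAAI*.

Wang, E.; Carolan, J.; and Childs, A. M. 2026. On state distinguishing without inverse queries. arXiv:2610.05389.

Wang, X.; Chen, Y.-Z. J.; Guedes de Andrade, M.; Allcock, J.; Hajiesmaili, M.; Lui, J. C. S.; and Towsley, D. Quantum best arm identification: Query complexity lower bound and near-optimal algorithm.

## A Deferred Proofs

### A.1 Proof of Eq. (9) in the Unitary Variant

Following Tang and Wright (2025), we use random phases to record queries. Let $P$ project onto the blank reward state. For each $x$, fix a unitary $W_x$ taking the blank state to $x$, and set

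$$U_k=W_{x_k}\big(P+e^{\mathrm i\varphi_k}(I-P)\big),$$

where the $\varphi_k$ are independent uniform multiples of $2\pi/(T+1)$.

Purify the phases and pass to the Fourier basis. The register of $\varphi_k$ becomes a counter modulo $T+1$, starting at zero. It increases exactly when arm $k$ is queried on a reward state orthogonal to the blank state. In $T$ queries, it cannot return to zero.

Define the weights in this purified run on the null instance, and choose $k$ as in the proof of Theorem 3. Modify the algorithm to abort, and remain idle, just before any query that would increase counter $k$. At every time, the non-aborted component is exactly the component of the original state in which counter $k$ is zero. On the null instance, the modified algorithm therefore has weight at most $w_k$ on arm $k$, and it aborts with probability at most $w_k$.

The modified algorithm queries arm $k$ only on blank registers, and it can simulate the other arms and their counters itself. Lemma 1 therefore applies to it. The event "no abort, and the output differs from $k$" has probability at least $0.9-w_k$ on the null instance, and at most $0.1$ when $x_k\in\mathcal Y$.

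If $w_k\le0.1$, Lemma 1 gives Eq. (9). Otherwise Eq. (9) holds because $\mathcal E_T(\mathcal Y)\ge1$. □

### A.2 Proof of Corollary 1

We first bound the energy of any probability measure $\nu$ on $\mathbb S_+$ from below. For $0<u\le1$, partition $\mathbb S_+$ into $O(u^{1-m})$ cells of diameter at most $u$. For independent $y,z\sim\nu$, Cauchy–Schwarz gives $\mathbb P(|y-z|\le u)\ge cu^{m-1}$. By Eq. (3),

$$\mathcal E_T(\nu)\ge\int_0^\infty\frac{2u\,\mathbb P(|y-z|\le u)}{(T^{-1}+u^2)^2}\,du\ge c\int_{T^{-1/2}}^1u^{m-4}\,du.$$

Together with $\mathcal E_T\ge1$, this gives $\mathcal E_T(\mathcal Y)\ge c\,g_m(T)$ for every $\mathcal Y$.

Let $\mathcal Y_t$ be the set of all vectors with mean at least $t$. The set $\mathcal Y_{1/2}$ has positive surface measure. By the integral in Eq. (6) with $\Delta_k$ replaced by 1, its uniform measure has energy $O(g_m(T))$. Theorem 3 with $t=1/2$ now gives the lower bound

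$$\Omega\Big(\min_{T\ge1}\{T+K/g_m(T)\}\Big).$$

This minimum has order $K^{2/3}$, $K/\ln K$ or $K$ in the three cases.

For the upper bound, consider each $t\in(\Delta/2)\mathbb Z\cap[\Delta/2,1]$. Run the algorithm of Theorem 3 twice for the family $\mathcal Y_t$, with gap $\Delta/2$. Each run has a fixed budget of $O(\min_T\{T+K/g_m(T)\})$ queries.

One of these thresholds lies in $(\mu_1-\Delta/2,\mu_1]$, and for it the planted promise holds. With probability at least $0.99$, the best arm is therefore among the $O(1/\Delta)$ outputs. Median elimination on these outputs, with accuracy $\Delta/2$, identifies it with probability at least $0.99$, using a number of queries independent of $K$. □
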